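# From a Rank-One Inequality to Optimal KL-Free Bounds for Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Laviolette, Marchand and Roy bounded the first two moments of the margin of all quasi-uniform majority votes at once, with no KL-divergence. We find the optimal form of their theorem, up to an absolute factor in the confidence parameter $\delta$. Our first bound shows that the largest deviation over all votes has the Gaussian tail of a single vote. This removes their $\ln\sqrt m$ term and halves the leading constant for the second moment. Our second bound is for the small margins used by the MinCq algorithm. It shows that the one-sided Poisson test of a second moment $s$, run at a level proportional to $\delta s$, is valid for all votes and all $s$ simultaneously. Both bounds have matching lower bounds, and both are smaller by unbounded factors than the probabilities given by matrix Chernoff and Bernstein inequalities.

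## 1. Introduction

This paper determines how accurately a sample reveals the two quantities on which the C-bound (Lacasse et al., 2007) depends: the first and second moments of the margin of a majority vote. The MinCq algorithm minimizes the empirical C-bound over quasi-uniform posteriors $Q$. It rests on Theorem 2 of Laviolette, Marchand & Roy (2011). For $m\ge8$ examples and $B$-bounded voters, that theorem states that each of the inequalities

$$|\mathcal M_Q^D-\mathcal M_Q^S|\le B\sqrt{\frac{2\ln(2\sqrt m/\delta)}{m}},\qquad |\mathcal M_{Q^2}^D-\mathcal M_{Q^2}^S|\le B^2\sqrt{\frac{2\ln(2\sqrt m/\delta)}{m}}\tag{1}$$

holds for all such $Q$ with probability at least $1-\delta$.

We sharpen (1) in two ways. First (Theorem 2 below), the right-hand sides can be replaced by $Bz/\sqrt m$ and $B^2z/(2\sqrt m)$, with failure probability a constant times the normal tail at $z$. One fixed vote can already deviate that much.

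Second, MinCq works with a small margin $\mu$. The second moment is then of order $\mu^2$, and (1) is informative only when $\mu\gg(\ln m/m)^{1/4}$. Theorem 3 adapts to the size $s$ of the second moment. It says that, as far as underestimation is concerned, the whole quasi-uniform family behaves like $1/s$ fixed votes, and that covering all $s$ together costs only a constant factor. Proposition 4 gives matching lower bounds. Corollary 5 deduces the exact asymptotic amount by which the C-bound can overfit at the critical margin $\mu\asymp\sqrt{\ln m/m}$.

Germain et al. (2015) extended (1) to aligned posteriors and to sample-compressed voters. Masegosa et al. (2020) and Wu et al. (2021) gave other second-order PAC-Bayes bounds. These results estimate the second moment through pairs of voters, so their error remains of order at least $m^{-1/2}$ for weak voters. Bounds that adapt to the size of a squared function are known for related classes (Srebro et al., 2010; Burstein et al., 2026), but they lose at least a constant factor in the exponent.

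The closest results are the matrix inequalities of Tropp (2012) and their dimension-free versions (Hsu et al., 2012; Minsker, 2017). Applied to our problem, they give the leading term of the exponent, but they overestimate the probability by an unbounded factor. In the scalar case such a loss is known as the missing factor (Talagrand, 1995; Bentkus, 2004; Pinelis, 2006). We remove it, and give the precise comparison after each theorem.

## 2. Definitions and notation

The sample $S$ consists of $m$ examples $(\mathbf x_i,y_i)$ drawn iid from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The voters $\mathcal H=\{\pm h_1,\dots,\pm h_n\}$ are fixed in advance and satisfy $|h_i|\le B$. A distribution $Q$ on $\mathcal H$ is *quasi-uniform* (q-u) if $Q(h_i)+Q(-h_i)=1/n$ for every $i$.

The margin is $\mathcal M_Q(\mathbf x,y)=y\,\mathbf E_{h\sim Q}h(\mathbf x)$. Let $D'$ be $D$ or the empirical distribution of $S$. We write $\mathcal M_Q^{D'}$ and $\mathcal M_{Q^2}^{D'}$ for the first two moments of the margin under $D'$. If $\mathcal M_Q^{D'}>0$, the risk of the vote is at most

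$$C_Q^{D'}=1-(\mathcal M_Q^{D'})^2/\mathcal M_{Q^2}^{D'}.$$

To treat variances as well, we fix a real number $\theta$ and put

$$s_Q=\frac{\mathbf E_D(\mathcal M_Q-\theta)^2}{(B+|\theta|)^2},\qquad \hat s_Q=\frac{\mathbf E_S(\mathcal M_Q-\theta)^2}{(B+|\theta|)^2}.$$

For $\theta=0$, these are $\mathcal M_{Q^2}^D/B^2$ and $\mathcal M_{Q^2}^S/B^2$.

Both quantities are quadratic forms. With $q_i=Q(h_i)-Q(-h_i)$, the vectors

$$u=\frac{\big((yh_i(\mathbf x)/\sqrt{nB})_{i\le n},\ \sqrt{|\theta|}\big)}{\sqrt{B+|\theta|}},\qquad w=\frac{\big((\sqrt{nB}\,q_i)_{i\le n},\ -\mathrm{sgn}(\theta)\sqrt{|\theta|}\big)}{\sqrt{B+|\theta|}}$$

have norm at most 1, and $w^Tu=(\mathcal M_Q-\theta)/(B+|\theta|)$. We make both of them unit vectors by appending two coordinates, one used by each. The vectors $u_1,\dots,u_m$ of the examples are iid, the matrix $\Sigma=\mathbf E\,uu^T$ has trace 1, and

$$s_Q=w^T\Sigma w,\qquad m\hat s_Q=\sum_{i\le m}(w^Tu_i)^2.\tag{2}$$

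None of our constants depends on $n$. The results therefore extend to infinite families of voters, by projecting $L_2$ of the prior onto increasing finite-dimensional subspaces.

Functions act on symmetric matrices through their eigenvalues. The letter $g$ denotes a standard normal variable, and $\bar\Phi(z)=\Pr(g\ge z)$. The symbol $\lesssim$ hides an absolute constant.

## 3. A rank-one inequality, in place of the Laplace transform

The proof of (1) uses an exponential moment, which cannot detect the missing factor. Lemma 1 lets us use a much larger class of functions. Its trapezoid estimate is the device behind the mean value trace inequalities of Mackey et al. (2014).

**Lemma 1.** *Let $A$ be symmetric, $u$ a unit vector, and $\psi$ a $C^1$ function with $\psi'$ convex. Then*
$$t\mapsto u^T\psi\big(A+t(uu^T-I)\big)u$$
*is nonincreasing on $\mathbb R$. Consequently, for every $C^2$ function $f$ with $f''$ convex,*
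$$\operatorname{tr}f(A+uu^T)\le\operatorname{tr}f(A)+u^T\big[f(A+I)-f(A)\big]u.\tag{3}$$

*Proof.* Let $(a_j,e_j)$ be the eigenpairs of $A+t(uu^T-I)$, and let $\pi_j=(u^Te_j)^2$, so that $\sum_j\pi_j=1$. By the Daleckii–Krein formula, the derivative in $t$ is

$$\sum_{j,l}\pi_j\pi_l\frac{\psi(a_j)-\psi(a_l)}{a_j-a_l}-\sum_j\pi_j\psi'(a_j),$$

where the quotient means $\psi'(a_j)$ if $a_j=a_l$. Since $\psi'$ is convex, the quotient is at most $\frac12(\psi'(a_j)+\psi'(a_l))$. So the derivative is nonpositive.

Now take $\psi=f'$ and replace $A$ by $A+tI$. This gives

$$\operatorname{tr}f(A+uu^T)-\operatorname{tr}f(A)=\int_0^1u^Tf'(A+tuu^T)u\,dt\le\int_0^1u^Tf'(A+tI)u\,dt,$$

which is (3). □

## 4. From the rank-one inequality to Gaussian tails

We use the following theorem of Pinelis (2006). If $\xi_1,\dots,\xi_r$ are independent and centered, and each takes values in an interval of length $2\sigma$, then

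$$\mathbf E\Big(\sum_i\xi_i-a\Big)_+^5\le\mathbf E(\sigma\sqrt r\,g-a)_+^5\qquad\text{for all real }a.\tag{4}$$

**Theorem 2.** *For every $D$, every $m\ge1$, every family of $B$-bounded voters, every $\theta$, and every $z>0$,*
$$\Pr_{S\sim D^m}\Big(\exists\text{ q-u }Q:\ |\mathcal M_Q^D-\mathcal M_Q^S|>\frac{Bz}{\sqrt m}\Big)\le11.4\,\bar\Phi(z),$$
$$\Pr_{S\sim D^m}\Big(\exists\text{ q-u }Q:\ |s_Q-\hat s_Q|>\frac{z}{2\sqrt m}\Big)\le206\,\bar\Phi(z).$$

*Proof.* Let $\eta=-\bar\Phi'(z)/\bar\Phi(z)$, which exceeds $z$. Put $a=z-5/\eta$ and $\phi(t)=(t-a)_+^5+(-t-a)_+^5$. The function $\phi$ is even, both $\phi$ and $\phi''$ are convex, and $\phi(t)\ge(z-a)^5$ for $|t|\ge z$. Log-concavity gives $\bar\Phi(t)\le\bar\Phi(z)e^{-\eta(t-z)}$, and so

$$\mathbf E\phi(g)=2\int_0^\infty5v^4\bar\Phi(a+v)\,dv\le2\cdot5!\,(e/5)^5(z-a)^5\bar\Phi(z)\le11.4\,(z-a)^5\bar\Phi(z).\tag{5}$$

For the first bound, let $\Delta_i$ be the difference between the empirical and true means of $yh_i(\mathbf x)$. Every q-u $Q$ has $|\mathcal M_Q^D-\mathcal M_Q^S|\le\frac1n\sum_i|\Delta_i|$. By Jensen's inequality and (4),

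$$\mathbf E\,\phi\Big(\frac{\sqrt m}{Bn}\sum_i|\Delta_i|\Big)\le\mathbf E\phi(g).$$

Markov's inequality and (5) finish this part.

For the second bound we may assume $z\ge\sqrt5$, because $206\,\bar\Phi(\sqrt5)>1$. Then $a\ge0$ and $\phi(0)=0$. Define

$$F_r(t)=\mathbf E\,\phi\Big(\frac{2t+\sqrt r\,g}{\sqrt m}\Big),\qquad f_r=F_r-F_r(0),\qquad d_r=F_{r+1}-F_r.$$

Both $F_r$ and $F_r''$ are convex, and $F_{r+1}(t)=\mathbf EF_r(t+g/2)$. Hence $d_r$ is nonnegative, even and convex. In particular, $d_r(t)\ge d_r(0)\ge0$.

Let $\xi_p$ be a centered Bernoulli($p$) variable, and let $\alpha_p=\min(1,18p)$. We claim that

$$\mathbf EF_r(t+\xi_p)\le F_r(t)+\alpha_pd_r(t).\tag{6}$$

For $p\ge1/18$, this follows from (4) applied to $\xi_p$ and $-\xi_p$. For smaller $p$, put $\nabla=F_r(t+1)+F_r(t-1)-2F_r(t)\ge0$. Subtracting an independent copy of $\xi_p$ and using Jensen's inequality gives $\mathbf EF_r(t+\xi_p)-F_r(t)\le p\nabla$. Let $v_0\approx1.572$ solve $\mathbf E[g\mid g>v_0]=2$. Jensen's inequality on the three events $g>v_0$, $|g|\le v_0$ and $g<-v_0$ gives $d_r(t)\ge\bar\Phi(v_0)\nabla\ge\nabla/18$. This proves (6).

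It follows that

$$\mathbf Ef_r(t+\xi_p)\le f_{r+1}(t)+d_r(0)-(1-\alpha_p)d_r(t)\le f_{r+1}(t)+18p\,d_r(0).\tag{7}$$

We now pass to matrices. Let $Z$ be symmetric, and let $(e_j)$ be an orthonormal eigenbasis of $Z-\Sigma$. Put $t_j=e_j^TZe_j$ and $p_j=e_j^T\Sigma e_j$. The eigenvalues of $Z-\Sigma$ are $t_j-p_j$, and $\sum_jp_j=1$. By (3), then (7), then the convexity of $f_{r+1}$,

$$\begin{aligned}\mathbf E\operatorname{tr}f_r(Z-\Sigma+uu^T)&\le\sum_j\mathbf Ef_r(t_j+\xi_{p_j})\\&\le\sum_jf_{r+1}(t_j)+18d_r(0)\\&\le\operatorname{tr}f_{r+1}(Z)+18d_r(0).\end{aligned}$$

Apply this successively to the $m$ summands of $Z_m=\sum_i(u_iu_i^T-\Sigma)$. The terms $d_r(0)$ telescope, and we obtain

$$\mathbf E\operatorname{tr}\phi(2Z_m/\sqrt m)\le18\,\mathbf E\phi(g).$$

By (2), $|s_Q-\hat s_Q|\le\|Z_m\|/m$. Markov's inequality and (5) complete the proof. □

The first bound is a direct consequence of Pinelis's theorem. The new content is in the second. For $m=1000$ and $\delta=0.05$, it lowers the second radius in (1) from $3.78B^2/\sqrt m$ to $1.75B^2/\sqrt m$.

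For the same event, the inequality of Minsker (2017) gives a constant times
$$\exp\Big(-\frac{z^2/2}{1+2z/(3\sqrt m)}\Big).$$
This is larger than our bound by a factor of order at least $z$, and by a factor exponential in $z^3/\sqrt m$ when $m^{1/6}\ll z\le\sqrt m$.

## 5. A Poisson tail for small second moments

For $0\le k\le\lambda$, let

$$H(k,\lambda)=\lambda-k-k\ln\frac\lambda k,\qquad T(k,\lambda)=\frac{e^{-H(k,\lambda)}}{\sqrt{1+\min(k,H(k,\lambda))}}.$$

For integer $k$, $T(k,\lambda)$ is the order of the probability that a Poisson variable of mean $\lambda$ is at most $k$.

The function $T$ increases with $k$. This is clear where $H\le k$. Where $H>k$ we have $\lambda/k>3$, so $\partial_k\ln T=\ln(\lambda/k)-\frac1{2(1+k)}>0$.

**Theorem 3.** *There is an absolute constant $K$ such that, for every $D$, every $m\ge1$, every family of $B$-bounded voters, every $\theta$, and every $\delta\in(0,1]$,*
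$$\Pr_{S\sim D^m}\Big(\text{for all q-u }Q\text{ with }\hat s_Q<s_Q:\quad T(m\hat s_Q,\,ms_Q)\ge\frac{\delta s_Q}{K}\Big)\ge1-\delta.$$
*In particular, on this event $H(m\hat s_Q,ms_Q)\le\ln\frac{K}{\delta s_Q}$ for all these $Q$.*

The usual argument fixes a Chernoff parameter $\tau$ and adds the examples one at a time. We instead fix the sample and let $\tau$ vary. We construct a potential whose total increase in $\tau$ is $O(m)$, and which decreases substantially whenever the bound is violated.

*Proof.* **Step 1: a Poisson sample.** Replace $m$ by an independent Poisson number $N$ of examples, with mean $m$. Put $G=\sum_{i\le N}u_iu_i^T$ and $\Lambda=m\Sigma$. Call a unit vector $w$ *bad* if $k=w^TGw$ and $\lambda=w^T\Lambda w$ satisfy

$$k<\lambda\qquad\text{and}\qquad\lambda/T(k,\lambda)>Km/\delta.\tag{8}$$

A bad vector stays bad when examples are deleted, and $\Pr(N\le m)\ge1/2$. So it suffices to show that a bad vector exists with probability at most $\delta/2$.

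For $\tau>0$, define

$$Y_\tau=(1-e^{-\tau})\Lambda-\tau G,\qquad\kappa=1-(1+\tau)e^{-\tau},\qquad\rho=\frac{\tau\kappa'}\kappa=\frac{\tau^2}{e^\tau-1-\tau}.$$

Then $\tau\partial_\tau Y_\tau=Y_\tau-\kappa\Lambda$, the function $\rho$ decreases, and

$$\tfrac14\min(\tau,1)^2\le\kappa\le\min(\tau^2/2,1),\qquad\tfrac13(1+\tau)^2e^{-\tau}\le\rho\le2.\tag{9}$$

**Step 2: a differential inequality.** Let $\psi'$ be convex, and let $u$ be an independent copy of $u_1$. The Mecke identity for Poisson processes and Lemma 1 give

$$\mathbf E\operatorname{tr}G\psi(Y_\tau)=m\,\mathbf E\,u^T\psi(Y_\tau-\tau uu^T)u\ge\mathbf E\operatorname{tr}\Lambda\psi(Y_\tau-\tau I).\tag{10}$$

This is a one-sided matrix form of the identity underlying the method of Chen (1975).

Write $\mathcal Af(t)=\frac1\tau\int_0^\tau e^rf(t-r)\,dr$. Direct integration shows that

$$(1-e^{-\tau})\psi(t)-\tau\psi(t-\tau)=\kappa\big[\psi+\rho\mathcal A(\psi'-\psi)\big](t).$$

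Suppose that a $C^1$ function $V(\tau,t)$ satisfies

$$\partial_tV\ge\psi+\rho\mathcal A(\psi'-\psi),\tag{11}$$

where $\psi$ may depend on $\tau$. Since $\Lambda\succeq0$, (10) gives $\kappa\,\mathbf E\operatorname{tr}\Lambda\,\partial_tV(\tau,Y_\tau)\ge\mathbf E\operatorname{tr}Y_\tau\psi(Y_\tau)$. Therefore

$$\frac d{d\tau}\frac{\mathbf E\operatorname{tr}V(\tau,Y_\tau)}\kappa\le\frac{\mathbf E\operatorname{tr}W(\tau,Y_\tau)}{\tau\kappa},\qquad W=\tau\partial_\tau V-\rho V+t(\partial_tV-\psi).\tag{12}$$

Our functions $V$ will vanish for $t\le1$, and $Y_\tau\preceq mI$. This justifies differentiating under the expectation.

**Step 3: two preliminary estimates.** By (10) with $\psi=\exp$, the derivative of $\mathbf E\operatorname{tr}e^{Y_\tau}$, which equals $\mathbf E\operatorname{tr}(e^{-\tau}\Lambda-G)e^{Y_\tau}$, is nonpositive. As in Hsu et al. (2012), we subtract the affine part and get $\mathbf E\operatorname{tr}(e^{Y_\tau}-I-Y_\tau)\le-\mathbf E\operatorname{tr}Y_\tau\le\tau m$. Hence

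$$\mathbf E\operatorname{tr}\big[e^{Y_\tau}\mathbf 1(Y_\tau>1)\big]\le4\tau m.\tag{13}$$

For small $\tau$ we need more. Let $n_\tau$ be the number of eigenvalues of $Y_\tau$ above 1, and let $\lambda_j$ be the eigenvalues of $\Lambda$. Let $\Lambda_0$ and $G_0$ be the compressions of $\Lambda$ and $G$ to the eigenspaces with $\tau^2\lambda_j\le1$. Since $Y_\tau\preceq\tau(\Lambda-G)$, interlacing gives

$$n_\tau\le\#\{j:\tau^2\lambda_j>1\}+\tau^4\operatorname{tr}(G_0-\Lambda_0)^4.$$

Let $X$ and $X'$ be independent copies of the compression of $uu^T$, so that $X^2\preceq X$. The fourth moment of a compensated Poisson sum is

$$\mathbf E\operatorname{tr}(G_0-\Lambda_0)^4=m\,\mathbf E\operatorname{tr}X^4+m^2\,\mathbf E\operatorname{tr}(2X^2X'^2+XX'XX')\le\operatorname{tr}\Lambda_0+3\operatorname{tr}\Lambda_0^2.$$

Integrating the contribution of each $\lambda_j$ separately, we obtain

$$\int_0^1\tau^{-3}\,\mathbf En_\tau\,d\tau\le\sum_j\big(\tfrac12+\tfrac12+\tfrac32\big)\lambda_j=\tfrac52m.\tag{14}$$

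**Step 4: the potential.** Let $L_0\ge8$ be an absolute constant, fixed at the end of this step. Let $L=L(\tau)$ be a smooth function on some interval, with

$$L\ge\max(L_0,2\tau),\qquad0\le\tau L'\le2(1+\tau).\tag{15}$$

We also allow $L\equiv\infty$, in which case all terms involving $x$ or $q$ below are omitted. Write $Jf(t)=\int_{-\infty}^tf$, and set

$$x=(t-L)_+,\quad q=\min(x,1)^3,\quad b=\tfrac12(t-1)_+^2,\quad\Omega=(L+5)e^L,\quad\gamma=\tfrac1{36}(1+\tau)e^{-\tau},$$

$$\chi=J^3\big[e^t\mathbf 1_{[1,L]}\big],\qquad\psi=J^3\big[(t+5)e^t\mathbf 1_{[1,L]}\big].$$

Then $\psi'$ is convex. Integration by parts gives

$$\chi'-\chi=eb-\tfrac12e^Lx^2,\qquad\psi'-\psi=\chi+6eb-\tfrac12\Omega x^2.\tag{16}$$

Our potential is

$$V=J\psi+\rho J\chi+6e\rho\,\mathcal AJb-\gamma\Omega Jq.$$

It is nonnegative, because $J\psi\ge\Omega x^3/12$ and $Jq\le x^3$.

We check (11). For $0\le r\le\tau$, the first identity in (16) gives

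$$e^r\chi(t-r)=\chi(t)-\int_0^re^v(\chi'-\chi)(t-v)\,dv\le\chi(t)+\tau e^L\mathcal A(x^2/2)(t).$$

Since $\tau e^L\le\Omega/2$, the second identity then gives

$$\mathcal A(\psi'-\psi)\le\chi+6e\mathcal Ab-\tfrac12\Omega\mathcal A(x^2/2).$$

The function $r\mapsto(x-r)_+^2$ is nonincreasing, so its average over $[0,\tau]$ is at least its average over $[0,1+\tau]$. Thus $\mathcal A(x^2/2)\ge q/(6(1+\tau))$. Together with (9), this proves (11).

Next we bound $W$. The general identity $tJ^3f=J^3(tf)+3J^4f$ gives $t\chi=\psi-5\chi+3J\chi$. Applying $J$ to (16), we deduce that

$$t\chi-J\psi=-J\chi+eJb-\tfrac16Le^Lx^3.\tag{17}$$

We have $\rho'\le0$, $\Omega'\ge0$, and $\tau\partial_\tau\mathcal Af=e^\tau f(t-\tau)-\mathcal Af$ for fixed $f$. The three parts of $W$ therefore satisfy

$$\begin{aligned}\tau\partial_\tau V&\le6e\rho\,e^\tau Jb(t-\tau)+\tfrac16\tau L'(\Omega+\rho e^L)x^3-\tau\gamma'\Omega Jq+\tau L'\gamma\Omega q,\\-\rho V&\le-\rho J\psi+\rho\gamma\Omega Jq,\\t(\partial_tV-\psi)&\le\rho t\chi+6e\rho\,t\mathcal Ab-\gamma\Omega Lq.\end{aligned}$$

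Put $\nu=Le^{-\tau}$. Add these inequalities, and use (15), (17) and $q,Jq\le x^3$. For an absolute constant $c_1$, we get

$$W\le\rho\beta+(1+\tau)\Omega\Big(c_1x^3-\frac{\nu q}{36}\Big),\qquad\beta=-J\chi+eJb+6e\big[t\mathcal Ab+e^\tau Jb(t-\tau)\big].\tag{18}$$

The function $\beta$ vanishes for $t\le1$. We bound it in two ranges of $\tau$.

For $\tau\le1$, its positive terms total at most $c_2t^3$, with $c_2$ absolute. Also $J\chi\ge(e^{L_0}-e)t^3/48$ for $t\ge2L_0$. We fix $L_0$ so that $e^{L_0}-e\ge48c_2$. Then $\beta\lesssim\mathbf 1(t>1)$.

For $\tau\ge1$, note that $v\,e^{-v}b(v)$ and $e^{-v}Jb(v)$ are bounded. Hence $\beta\lesssim\tau e^t\mathbf 1(t>1)$.

By (9), (13) and (14), over any interval on which $L$ is defined,

$$\int\frac\rho{\tau\kappa}\,\mathbf E\operatorname{tr}\beta(\tau,Y_\tau)\,d\tau\lesssim\int_0^1\tau^{-3}\,\mathbf En_\tau\,d\tau+m\int_1^\infty\tau\rho\,d\tau\lesssim m.\tag{19}$$

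**Step 5: an exponential estimate.** Take $L\equiv\infty$, and call the potential $V_\infty$. For $\tau\le1/m$ we have $Y_\tau\preceq I$, so $V_\infty(\tau,Y_\tau)=0$. Also $V_\infty\ge J\psi\ge te^{t-1}/24$ for $t\ge2$. Integrating (12) and using (18) and (19), we obtain for all $\tau>0$

$$\mathbf E\operatorname{tr}\big[Y_\tau e^{Y_\tau}\mathbf 1(Y_\tau\ge2)\big]\lesssim\mathbf E\operatorname{tr}V_\infty(\tau,Y_\tau)\lesssim\kappa m.\tag{20}$$

**Step 6: a moving level.** Put $\Gamma=Km/(2e^{10}\delta)$, and define $L(\tau)$ by

$$Le^L\sqrt{1+Le^{-\tau}}=\Gamma\kappa(\tau).\tag{21}$$

Differentiating gives

$$L'\Big(1+\frac1L+\frac{e^{-\tau}}{2(1+\nu)}\Big)=\frac\rho\tau+\frac\nu{2(1+\nu)}.$$

So $L$ increases to the solution $L_\infty$ of $L_\infty e^{L_\infty}=\Gamma$, and $\tau L'\le2(1+\tau)$.

Let $\tau_1=m^{-1/2}$ and $\tau_2=\ln L_\infty$. Since $\kappa(\tau_1)\ge1/(4m)$ and $\kappa(1)\ge1/4$, a large enough absolute $K$ ensures that

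$$L(\tau_1)\ge L_0,\qquad L(1)\ge L_\infty/2,\qquad2\le\tau_2\le L_\infty/4.$$

Thus (15) holds on $[\tau_1,\tau_2]$. On $[\tau_1,1]$ we have $\tau L'\ge1/2$ and $\nu\ge L/e$. On $[1,\tau_2]$ we have $\nu\ge\frac12e^{\tau_2-\tau}$. In particular, $\nu\ge1/2$ throughout, and

$$\int_{\tau_1}^{\tau_2}\frac{1+\tau}{\tau\nu^2}\,d\tau\lesssim\int_{L_0}^\infty\frac{dL}{L^2}+\int_1^{\tau_2}e^{2(\tau-\tau_2)}\,d\tau\lesssim1.\tag{22}$$

If $c_1x^3>\nu q/72$, then $x>0$ and $\nu\lesssim\max(1,x)^3$, so $x^3\lesssim e^x/\nu^2$. Moreover, $\Omega e^x\le2te^t$ when $x>0$. For an absolute constant $c_3$, (18) therefore implies

$$W\le\rho\beta+c_3\frac{1+\tau}{\nu^2}\,te^t\mathbf 1(t\ge2)-\frac{(1+\tau)\Omega\nu}{72}\mathbf 1(t\ge L+1).$$

Now integrate (12) over $[\tau_1,\tau_2]$. The initial value is $O(m)$, by (20) and $V\le V_\infty$. The final value is nonnegative. The first two terms above contribute at most a constant times $m$, by (19), (20) and (22). Finally, (21) gives $\Omega\nu/\kappa\ge\Gamma\sqrt{\nu/3}$. We conclude that

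$$\mathbf E\,\mathcal I\lesssim\frac m\Gamma,\qquad\text{where}\quad\mathcal I=\int_{\tau_1}^{\tau_2}\frac{1+\tau}\tau\sqrt\nu\ \mathbf 1\big(\lambda_{\max}(Y_\tau)\ge L(\tau)+1\big)\,d\tau.\tag{23}$$

Since $\nu(\tau_2)\le1$, (20) and (21) also give

$$\Pr\big(\lambda_{\max}(Y_{\tau_2})\ge L(\tau_2)\big)\lesssim m/\Gamma.\tag{24}$$

**Step 7: every bad vector is detected.** Let $w$ be bad, and put $\tau_0=\ln(\lambda/k)\in(0,\infty]$. The function

$$w^TY_\tau w=(1-e^{-\tau})\lambda-\tau k$$

has its maximum $H=H(k,\lambda)=\kappa(\tau_0)\lambda$ at $\tau_0$.

Since $\lambda\le m$ and $K$ is large, (8) forces $H\ge2$. Hence $\tau_0\ge2\tau_1$ by (9). Also by (9), $\min(k,H)\le4He^{-\tau_0}$. So (8) gives

$$He^H\sqrt{1+He^{-\tau_0}}\ge e^{10}\,\Gamma\kappa(\tau_0).$$

For $H\ge1$, the logarithmic derivative of the left side in $H$ is at most $5/2$. Comparing with (21), we get $H\ge L(\tau_0)+4$.

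Multiply $(k,\lambda)$ by $(L(\tau_0)+4)/H\le1$ to obtain $(\tilde k,\tilde\lambda)$, and put $p(\tau)=(1-e^{-\tau})\tilde\lambda-\tau\tilde k$. Then $p$ has its maximum $L(\tau_0)+4$ at $\tau_0$, and $\lambda_{\max}(Y_\tau)\ge p(\tau)$ wherever $p(\tau)\ge0$.

Suppose first that $\tau_0>\tau_2$. Then $\kappa(\tau_0)\ge1/2$, so

$$p(\tau_0)-p(\tau_2)\le\tilde\lambda e^{-\tau_2}\le2(L_\infty+4)/L_\infty\le3.$$

Thus the event in (24) occurs.

Suppose instead that $\tau_0\le\tau_2$. Put $\nu_0=\nu(\tau_0)$ and $\ell=\min(\tau_0,1)/(2\sqrt{1+\nu_0})$. The interval $[\tau_0-\ell,\tau_0]$ lies in $[\tau_1,\tau_2]$. On it,

$$|p''|\le2\tilde k\le16\nu_0/\min(\tau_0,1)^2,$$

so $p\ge L(\tau_0)+2\ge L+1$. By (15), $L$ varies by at most 3 on this interval, so $\nu\ge\nu_0/2$ there. Therefore

$$\mathcal I\ge\frac{\sqrt{\nu_0/2}}{2\sqrt{1+\nu_0}}\ge\frac15.$$

By (23) and (24), a bad vector exists with probability $O(m/\Gamma)=O(\delta/K)$. This is at most $\delta/2$ for a large enough absolute $K$. □

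Take $\theta=0$. Mixing $Q$ with the uniform distribution multiplies $s_Q$ and $\hat s_Q$ by a common factor, as in Proposition 4 of Laviolette et al. (2011). So, for any fixed $s$ and $k<ms$, Theorem 3 implies

$$\Pr\big(\exists\text{ q-u }Q:\ s_Q\ge s,\ m\hat s_Q\le k\big)\le\frac Ks\,T(k,ms).\tag{25}$$

In the range $sH\le1$, the inequality of Hsu et al. (2012) bounds this probability by a quantity of order at least $He^{-H}/s$. Thus (25) gains a factor $H\sqrt{1+\min(k,H)}$, which can be as large as $H^{3/2}$. Theorem 3 also avoids the union bound over $s$ that their inequality would require.

## 6. Lower bounds, and the overfitting of the C-bound

Theorem 2 is attained, up to its constant prefactors, by a single voter. Let all labels be $+1$ and take $\theta=0$. Let the voter be uniform on $\{-B,B\}$ for the first bound, and uniform on $\{0,B\}$ for the second. By the central limit theorem, both probabilities tend to $2\bar\Phi(z)$ as $m\to\infty$.

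For Theorem 3 we realize with quasi-uniform votes the coupon-collector example that is standard in covariance estimation (see Rudelson, 1999; Tropp, 2012).

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. Let $B=1$, $\theta=0$ and $s\in(0,1/2]$, and let $k$ be an integer with $0\le k<ms$. There are a distribution $D$ and a family of classifiers such that*
$$\Pr\big(\exists\text{ q-u }Q:\ s_Q=s,\ m\hat s_Q\le k\big)\ge1-\exp\Big(-\frac cs\,e^{-2sH(k,ms)}\,T(k,ms)\Big).$$

*Proof.* Let $d$ be a power of two with $1/(2s)<d\le1/s$. Take $\mathcal X=\{1,\dots,d\}$, with all labels $+1$. Give mass $s$ to each $j<d$, and the remaining mass to $d$. Let $h_1,\dots,h_d$ be the columns of a Hadamard matrix.

The q-u distribution $Q_j(\pm h_i)=(1\pm h_i(j))/(2d)$ has margin $\mathbf 1(\mathbf x=j)$. For $j<d$, it has $s_{Q_j}=s$, and $m\hat s_{Q_j}$ is the number $N_j$ of occurrences of $j$ in $S$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), and $d-1\ge1/(4s)$. Hence

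$$\Pr(N_j>k\text{ for all }j<d)\le\exp\big(-\Pr(N_1\le k)/(4s)\big).$$

Let $R=m\,\mathrm{kl}(k/m\,\|\,s)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For $k=0$, $\Pr(N_1\le k)=e^{-R}$. For $k\ge1$, Stirling's formula gives $\Pr(N_1=k)\ge e^{-R}/\sqrt{8k}$, and Zubkov & Serov (2013) give $\Pr(N_1\le k)\ge\bar\Phi(\sqrt{2R})$. So in all cases

$$\Pr(N_1\le k)\gtrsim e^{-R}\big/\sqrt{1+\min(k,R)}.$$

Finally, $H\ge(ms-k)^2/(2ms)$, and so

$$R\le H+\frac{(ms-k)^2}{2m(1-s)}\le(1+2s)H.$$

The result follows. □

When $sH\le1$, (25) and Proposition 4 determine the worst-case probability within absolute constants: it is of order $\min(1,T/s)$. On the boundary given by Theorem 3, this condition holds whenever $s\ln\frac K{\delta s}\le1$, which is the small-margin regime of MinCq.

We finish with the consequence for the C-bound. It uses only the leading terms of the bounds above.

**Corollary 5.** *Let $B=1$, and let the margin $\mu=\mu_m$ satisfy $m\mu^2/\ln m\to a\in(0,\infty)$. Fix $\hat r\ge0$, and let $r>\hat r$ solve $aH(\hat r,r)=1$. Let $C^*$ be the supremum of $C_Q^D$ over the q-u distributions with $\mathcal M_Q^S=\mu$ and $C_Q^S\le\hat r/(1+\hat r)$. For every $\varepsilon>0$, as $m\to\infty$:*

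1. *$C^*\le\frac r{1+r}+\varepsilon$ with probability tending to 1, uniformly over $D$ and $\mathcal H$.*
2. *For suitable $D$ and $\mathcal H$ depending on $m$, $C^*\ge\frac r{1+r}-\varepsilon$ with probability tending to 1.*

*Proof.* By Theorem 2 with $z=(\ln m)^{1/4}$, with probability tending to 1 all these $Q$ have $\mathcal M_Q^D=(1+o(1))\mu$.

Apply Theorem 3 with $\theta=\mu$ and $\delta=1/\ln m$. The condition on $C_Q^S$ implies $\hat s_Q\le\hat r\mu^2$. Suppose that $s_Q\ge r'\mu^2$ for a fixed $r'>r$. Then

$$H(m\hat s_Q,ms_Q)\ge\big(aH(\hat r,r')+o(1)\big)\ln m,\qquad\ln\frac K{\delta s_Q}\le(1+o(1))\ln m.$$

Since $aH(\hat r,r')>1$, this contradicts Theorem 3 for large $m$. So the true variance of the margin is at most $(r'+o(1))\mu^2$, which proves part 1.

For part 2, fix $r'\in(\hat r,r)$. Use the construction of Proposition 4 with $s=r'\mu^2$ and $k=\lfloor m\hat r\mu^2\rfloor$. We have $sH\to0$ and $T/s=m^{1-aH(\hat r,r')+o(1)}\to\infty$. So, with probability tending to 1, some $j<d$ has $N_j\le k$.

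Add $d'=\lceil2\mu d\rceil$ voters equal to 1 on the support of $D$, and put $\alpha=d/(d+d')$, which tends to 1. For large $m$, the function

$$\mu+\alpha\big(\mathbf 1(\mathbf x=j)-N_j/m\big)$$

is the margin of a q-u vote. Its empirical mean is $\mu$, and its empirical variance is at most $\hat r\mu^2$. Its true mean is $(1+o(1))\mu$, and its true variance is $(r'+o(1))\mu^2$. Taking $r'$ close to $r$ completes the proof. □

For example, among votes whose empirical C-bound is zero, the worst true C-bound is asymptotically $\ln m/(\ln m+m\mu^2)$.

## 7. Conclusion

We have identified the statistical cost of choosing a quasi-uniform vote after seeing the data. For additive deviations of either moment, it is a constant factor in $\delta$. For underestimating a small second moment $s$, it is a factor of order $1/s$ in $\delta$, even when all scales are covered together. Neither factor can be improved by more than a constant.

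Three limitations remain. Theorem 3 controls only underestimation, which is the direction needed to certify the C-bound. Its constant $K$ has not been optimized and is large as proved, whereas the constants of Theorem 2 can be used directly. Finally, like (1), both theorems assume that the voters do not depend on the sample.

## References

Bentkus, V. On Hoeffding's inequalities. *Annals of Probability*, 32, 2004.

Burstein, W., Iosevich, A., and Krause, B. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

Chen, L. H. Y. Poisson approximation for dependent trials. *Annals of Probability*, 3, 1975.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16, 2015.

Hsu, D., Kakade, S. M., and Zhang, T. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

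Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

Lacasse, A., Laviolette, F., Marchand, M., Germain, P., and Usunier, N. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS 2006*, 2007.

Laviolette, F., Marchand, M., and Roy, J.-F. From PAC-Bayes bounds to quadratic programs for majority votes. In *ICML*, 2011.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B., and Tropp, J. A. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42, 2014.

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127, 2017.

Pinelis, I. On normal domination of (super)martingales. *Electronic Journal of Probability*, 11, 2006.

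Rudelson, M. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *NIPS*, 2010.

Talagrand, M. The missing factor in Hoeffding's inequalities. *Annales de l'IHP Probabilités et Statistiques*, 31, 1995.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Wu, Y.-S., Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *NeurIPS*, 2021.

Zubkov, A. M. and Serov, A. A. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57, 2013.
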